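\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rad}{\widehat{\mathcal{R}}_m}
\DeclareMathOperator{\VC}{VCdim}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sg}{sg}

\title{Depth-free radius-margin bounds for deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much capacity a neural network gains from depth, once the size of its weights is controlled, is a basic question in learning theory. We show that under a path norm constraint it gains at most a constant factor. On inputs of norm at most $R$, feed-forward networks of path norm at most $V$ shatter at most $15R^2V^2+1$ points with unit margin, and those vanishing at the origin have Rademacher complexity at most $6RV/\sqrt m$ on $m$ samples. The depth, the widths and the Lipschitz activations are arbitrary and may all be chosen after seeing the labels. Both bounds are optimal up to the constants. They remove the square root of the depth from the Frobenius norm bound of Golowich, Rakhlin and Shamir and from the path norm bound of Barron and Klusowski. The proof replaces layer-by-layer contraction with a dimension count for polynomials on slices of the Boolean cube. We also derive bounds for Dropout, Dropconnect, residual networks and input noise.
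\end{abstract}

\section{Introduction}

Deep neural networks generalize well in many tasks where they have far more parameters than training samples. Parameter counts do not explain this, and since the work of \citet{bartlett} capacity has often been measured through the size of the weights. The model for such results is the radius-margin bound for the support vector machine (SVM): linear functions of norm at most $V$ shatter at most $R^2V^2$ points of a ball of radius $R$ with unit margin, in any dimension \citep{vapnik}.

\citet{sharma} proposed an analogue for a network with $P$ hidden layers and an $L_\sigma$-Lipschitz activation vanishing at the origin. If layer $k$ has $h_k$ neurons, each with incoming weights of norm at most $A_k$, their main theorem bounds the Vapnik-Chervonenkis (VC) dimension at unit margin by
\begin{equation}\label{eq:source}
R^2A_{P+1}^2L_\sigma^{2P}\prod_{k=1}^P h_kA_k^2 .
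\end{equation}
Their proof averages over the labels while keeping the output of the last hidden layer fixed. It therefore establishes eq.~\ref{eq:source} for frozen hidden layers. When these layers are trained they depend on the labels, and the cross terms in that average need not vanish.

The general bounds known for trained hidden layers carry an additional price for depth. \citet{neyshabur} bounded the Rademacher complexity of ReLU networks by the product of the Frobenius norms, or by the path norm, times a factor $2^P$. They avoided this factor for antisymmetric activations under per-neuron $\ell_1$ constraints. \citet{golowich} reduced it to $\sqrt P$, which corresponds to a factor $P$ in eq.~\ref{eq:source}. They also obtained depth-free bounds under additional assumptions, at the slower rate $m^{-1/4}$. \citet{sellke} refined the factor $\sqrt P$ using spectral norms, but it remains when only Frobenius norms are constrained. \citet{barron} proved the path norm bound with $\sqrt P$, and \citet{gonon} extended path norm bounds to general ReLU architectures.

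For general Lipschitz activations and Frobenius norms, \citet{vardi} gave width-free bounds for one hidden layer, and \citet{magen} gave such bounds for deeper networks, with a strong dependence on depth. \citet{nakhleh} obtained path norm bounds for many common activations with a factor $\sqrt P$, up to logarithms, and removed the depth for ReLU networks with a one-dimensional input. In a different direction, \citet{shamir} avoids the product of the Frobenius norms when the spectral norms are bounded. His bound grows with depth, has rate $m^{-1/4}$ up to logarithms, and is not comparable with ours.

Regularizers and skip connections have been studied with the same tools. \citet{wan} and \citet{gao} bounded the Rademacher complexity of networks with randomly dropped weights or neurons. \citet{sharma} stated variants of eq.~\ref{eq:source} for Dropout, Dropconnect, residual networks and noisy inputs.

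Our main contribution is a radius-margin bound for fully trained networks, with no depth factor and no logarithmic factor, valid for all Lipschitz activations. It is stated in terms of the path norm, so it gives eq.~\ref{eq:source} up to absolute constants and can be exponentially smaller. The same proof gives a depth-free Rademacher bound at the optimal rate $m^{-1/2}$. To our knowledge this is new even for ReLU networks with bounded Frobenius norms. We then read off bounds for Dropout, Dropconnect and residual networks, and a guarantee against input noise.

\section{Preliminaries}

The inputs lie in $\mathcal X=\{\x\in\R^d:\|\x\|_2\le R\}$, where $R>0$, and the labels lie in $\{-1,1\}$. We write $\Lip(\sigma)$ for the Lipschitz constant of $\sigma:\R\to\R$. For a matrix $\W$, we write $|\W|$ for its entrywise absolute value, $\|\W\|_F$ for its Frobenius norm and $\|\W\|_{op}$ for its spectral norm.

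\medskip\noindent\textbf{Networks and path norm}: A network is a finite sequence of units
\begin{equation}\label{eq:net}
z_j(\x)=b_j+\w_j\cdot\x+\sum_{l<j}\sigma_{jl}\big(z_l(\x)\big),\qquad j=1,\dots,N,
\end{equation}
with $b_j\in\R$, $\w_j\in\R^d$ and arbitrary Lipschitz functions $\sigma_{jl}:\R\to\R$. It computes $f=z_N$. An ordinary connection of weight $a$ has $\sigma_{jl}=a\sigma$, a skip connection has $\sigma_{jl}(z)=z$, and an absent connection has $\sigma_{jl}=0$. Define
\begin{equation}\label{eq:path}
\pi_j=\|\w_j\|_2+\sum_{l<j}\Lip(\sigma_{jl})\,\pi_l .
\end{equation}
By induction, $z_j$ is $\pi_j$-Lipschitz on $\R^d$. The \emph{path norm} of the network is $\pi=\pi_N$. For $V>0$, the class $\F_V$ consists of all functions computed by networks with $\pi\le V$, and $\F_V^0=\{f\in\F_V:f(0)=0\}$. Rescaling the last unit shows that $\F_V=V\F_1$.

\medskip\noindent\textbf{Layered networks}: A layered network has $\phi_0=\x$, $\phi_k=\sigma(\W_k\phi_{k-1}+\mathbf b_k)\in\R^{h_k}$ for $1\le k\le P$, and output $\w\cdot\phi_P+b$. Here $\sigma$ acts coordinatewise and $L_\sigma=\Lip(\sigma)$. Take the pre-activations and the output as units, and let $\mathbf r$ be the vector of Euclidean norms of the rows of $\W_1$. Then
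\begin{equation}\label{eq:layered}
\pi=L_\sigma^P\,|\w|^\top|\W_P|\cdots|\W_2|\,\mathbf r\;\le\;L_\sigma^P\,\|\w\|_2\prod_{k=1}^P\|\W_k\|_F ,
\end{equation}
because $\|\mathbf r\|_2=\|\W_1\|_F$ and $\||\W_k|\|_{op}\le\|\W_k\|_F$.

\medskip\noindent\textbf{VC dimension at unit margin}: A class $\F$ shatters $\x^1,\dots,\x^m\in\mathcal X$ if there are levels $\theta_1,\dots,\theta_m$ such that, for every $\eps\in\{-1,1\}^m$, some $f\in\F$ satisfies $\eps_i(f(\x^i)-\theta_i)\ge1$ for all $i$. We denote the largest such $m$ by $\VC(\F)$. This is the fat-shattering dimension at scale one. The usual SVM definition requires $\theta_i=0$, so our upper bounds apply to it as well.

\medskip\noindent\textbf{Rademacher complexity}: For $\x^1,\dots,\x^m\in\mathcal X$ and $\eps$ uniform on $\{-1,1\}^m$,
\[
\Rad(\F)=\frac1m\,\E\sup_{f\in\F}\sum_{i=1}^m\eps_if(\x^i).
\]

\section{Radius-margin bounds}

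We state the main bound first and then apply it to particular regularizers and architectures. All proofs are in the Appendix.

\begin{theorem}\label{th:1}
For every input dimension, every $R,V>0$ and every sample $\x^1,\dots,\x^m\in\mathcal X$,
\begin{equation}\label{eq:main}
\VC(\F_V)\le 15R^2V^2+1
\qquad\text{and}\qquad
\Rad(\F_V^0)\le\frac{6RV}{\sqrt m}.
\end{equation}
\end{theorem}

We note the following consequences.
\begin{enumerate}
\item The class $\F_V$ contains networks of all depths and widths, with all Lipschitz activations. The bounds therefore hold when the architecture and the activations are learned. The activations need not be monotone or homogeneous, and the biases are unrestricted.

\item Let $\F$ be the class of layered networks with $\|\W_k\|_F\le M_k$ and $\|\w\|_2\le M_{P+1}$. By eq.~\ref{eq:layered},
\begin{equation}\label{eq:frob}
\VC(\F)\le15R^2L_\sigma^{2P}\prod_{k=1}^{P+1}M_k^2+1 .
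\end{equation}
If there are no biases and $\sigma(0)=0$, then also $\Rad(\F)\le 6RL_\sigma^P\prod_kM_k/\sqrt m$. Theorem 1 of \citet{golowich} has $\sqrt{2(P+1)\log2}+1$ in place of $6$, and requires a positively homogeneous activation.

\item Taking $M_k=\sqrt{h_k}A_k$ and $M_{P+1}=A_{P+1}$ in eq.~\ref{eq:frob} proves eq.~\ref{eq:source} for trained hidden layers, up to the factor $15$ and the additive $1$. We do not recover the constant $1$. The path norm bound can be much smaller than this. If $\W_2,\dots,\W_P$ are $h\times h$ permutation matrices and $L_\sigma=1$, they contribute a factor $h^{P-1}$ to eq.~\ref{eq:source}, whereas $\pi\le\|\w\|_2\|\W_1\|_F$ at every depth.

\item If the inputs satisfy $\|\x\|_\infty\le R$ and eq.~\ref{eq:path} uses $\|\w_j\|_1$, the same proof gives
\begin{equation}\label{eq:linf}
\Rad(\F_V^0)\le\frac{RV\big(\sqrt{2\log(2d)}+5\big)}{\sqrt m}.
\end{equation}
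The corresponding bounds of \citet{golowich} and \citet{barron} grow as $\sqrt{P+\log d}$.

\item Both bounds in eq.~\ref{eq:main} are optimal up to the constants. Let $d\ge m$ and $\x^i=R\mathbf e_i$. Linear functions of norm at most $V$ have $\Rad=RV/\sqrt m$ on these points, and shatter them when $m\le R^2V^2$. With ReLU activation, the functions $\sigma(2\eps\cdot\x/R)-1$ shatter the same points. They have path norm $2\sqrt m/R$ and can be computed at any depth with one neuron per layer.
\end{enumerate}

\noindent\textbf{Idea of the proof}: The contraction argument of \citet{golowich} loses a factor $2$ in an exponential moment at each layer. We treat all layers at once. Each unit receives a score that dominates its correlation with the labels, even after a further activation is applied. Sorting the sample by the values of a best-scoring unit turns the labels into a walk. If this walk stays above a barrier, no activation improves that unit, and the best score can be traced back to a linear function. The difficulty is that the order of the sample depends on the labels. We show by linear algebra that the walk nevertheless crosses the barrier for no more labelings than it would in a fixed order.

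\medskip\noindent\textbf{Effect of Dropout and Dropconnect}: Consider a layered network and put $\W_{P+1}=\w^\top$. For $0\le k\le P$, Dropout keeps each coordinate of $\phi_k$ with probability $p_k$, and Dropconnect keeps each entry of $\W_{k+1}$ with probability $p_k$. The choices are independent, dropped values are set to zero, and kept values are not rescaled. The predictor is the expected output. Let $\F_{do}$ and $\F_{dc}$ be the classes of these predictors, over layered networks whose path norm before masking is at most $V$.

\begin{theorem}\label{th:2}
Both $\VC(\F_{do})$ and $\VC(\F_{dc})$ are at most $15R^2V^2\,p_0\prod_{k=1}^Pp_k^2+1$.
\end{theorem}

A margin attained under every mask is also attained on average, so this covers the notion of shattering used by \citet{sharma}. Each hidden layer contributes $p_k^2$ here and $p_k$ in their bounds. Geometric decay with depth under Dropout was found earlier, for Rademacher complexity, by \citet{gao}.

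\medskip\noindent\textbf{Bounds for a residual architecture}: Let $\F_{res}$ be the class of functions $\w\cdot\phi_T$, where
\[
\phi_0=\W_0\x,\qquad \phi_r=\phi_{r-1}+\W_r'\,\sigma\big(\W_r\,\sigma(\phi_{r-1})\big),\quad 1\le r\le T,
\]
subject to $\|\W_0\|_F\le A_0$, $\|\w\|_2\le A$ and $\||\W_r'||\W_r|\|_{op}\le B_r$. The matrices may represent convolutions.

\begin{theorem}\label{th:3}
$\displaystyle\VC(\F_{res})\le15R^2A^2A_0^2\prod_{r=1}^T\big(1+L_\sigma^2B_r\big)^2+1$.
\end{theorem}

In particular, the capacity stays bounded as residual units are added, provided that $\sum_rB_r$ stays bounded.

\subsection{Robustness to input noise}

The path norm bounds the Lipschitz constant of the network. An output margin $\gamma$ therefore gives an input margin of at least $\gamma/V$. Together with Theorem~\ref{th:1}, this controls the error under worst-case noise by a shifted hinge loss.

\begin{theorem}\label{th:4}
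Fix $\rho\ge0$ and $\delta\in(0,1)$, and draw $(\x^i,y_i)_{i\le m}$ independently from a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$. With probability at least $1-\delta$, every $f\in\F_V^0$ satisfies
\[
\mathbb P_{\mathcal D}\Big[\min_{\|\Delta\|_2\le\rho}yf(\x+\Delta)\le0\Big]
\le\frac1m\sum_{i=1}^m\max\big(0,1+\rho V-y_if(\x^i)\big)+\frac{12RV}{\sqrt m}+\sqrt{\frac{\log(1/\delta)}{2m}} .
\]
\end{theorem}

The noise level changes the margin required on the training set, and leaves the capacity term unchanged.

\section{Conclusion}

Up to absolute constants, the radius-margin bound of the SVM holds for feed-forward networks of any depth with any Lipschitz activations, once the norm of the weight vector is replaced by the path norm. The factor $\sqrt P$ in earlier Frobenius and path norm bounds can thus be removed with no loss in the rate. The best constants remain open, as does the question of whether eq.~\ref{eq:source} holds for trained hidden layers with constant exactly $1$.

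\appendix
\section*{Appendix}

\subsection*{Proof of Theorem \ref{th:1}}

Fix $\x^1,\dots,\x^m\in\mathcal X$. For $\eps\in\{-1,1\}^m$ let
\[
G(\eps)=\sup_{f\in\F_1}\sum_{i=1}^m\eps_i\big(f(\x^i)-f(0)\big),
\qquad
G_0(\eps)=\Big\|\sum_{i=1}^m\eps_i\x^i\Big\|_2 .
\]
We compare $G$ with $G_0$ through four lemmas. In all four we fix a nonempty slice
\[
\Omega=\Big\{\eps\in\{-1,1\}^m:\sum_i\eps_i=s\Big\}
\]
and a real number $t>0$ that is not an integer. For $\eps\in\Omega$ and $0\le k\le m$ put
\[
S_k(\eps)=\sum_{i\le k}\eps_i,\qquad
Y_k(\eps)=\sum_{i\le k}\eps_i-\sum_{i>k}\eps_i=2S_k(\eps)-s,\qquad
M(\eps)=\max_{0\le k\le m}\big(-Y_k(\eps)\big).
\]
Thus $M(\eps)$ is an integer and $M(\eps)\ge|s|$. Let
\[
\mathcal C=\{\eps\in\Omega:M(\eps)>t\}
\]
be the set of labelings whose walk $Y$ crosses the barrier $-t$. Let $\mathcal P$ be the space of functions on $\Omega$ spanned by the monomials of degree less than $(m-t)/2$. Both $\Omega$ and $\mathcal P$ are invariant under permutations of the coordinates.

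\medskip\noindent\textbf{Interpolation on a slice}: The tools in this step are classical. For the relation between polynomials on a slice and ballot sequences, see \citet{hegedus}. The bracket matching is that of \citet{greene}, and alternating sums over disjoint swaps appear in the theory of designs \citep{graver}. We need to know where the interpolating polynomials are supported, so we give a full proof.

Write $\eps\preceq\eta$ if
\begin{equation}\label{eq:order}
-\big(Y_k(\eta)+t\big)<Y_k(\eps)+t\le Y_k(\eta)+t\qquad\text{for all }0\le k\le m .
\end{equation}
This relation is transitive.

\begin{lemma}\label{lem:1}
We have $\dim\mathcal P=|\mathcal C|$. For each $\eps\in\mathcal C$ there is $q\in\mathcal P$ with $q(\eps)=1$ such that every other $\eta\in\Omega$ with $q(\eta)\ne0$ satisfies $\eps\preceq\eta$.
\end{lemma}

\begin{proof}
Call $\sum_kS_k(\eps)$ the area of $\eps$. We first show that the restriction map $\mathcal P\to\R^{\mathcal C}$ is onto. Given $\eps\in\mathcal C$, choose $k$ with $Y_k(\eps)<-t$, and set
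\[
I=\{i\le k:\eps_i=1\}\cup\{i>k:\eps_i=-1\},\qquad
g_\eps(\eta)=\prod_{i\in I}\frac{1+\eps_i\eta_i}{2}.
\]
Since $|I|=(m+Y_k(\eps))/2<(m-t)/2$, we have $g_\eps\in\mathcal P$. Also $g_\eps(\eps)=1$. If $g_\eps(\eta)\neq0$, then $\eta_i\ge\eps_i$ for $i\le k$ and $\eta_i\le\eps_i$ for $i>k$. As $\eta$ and $\eps$ have the same sum, $S_j(\eta)\ge S_j(\eps)$ for every $j$. So either $\eta=\eps$ or $\eta$ has larger area. Ordered by area, the matrix $(g_\eps(\eta))_{\eps,\eta\in\mathcal C}$ is triangular with unit diagonal, and the map is onto.

Next we prove the following claim.
\begin{quote}
If $q\in\mathcal P$, $\eta\in\Omega\setminus\mathcal C$ and $q(\eta)\ne0$, then there is $\zeta\in\mathcal C$ with $q(\zeta)\ne0$ and $\zeta\preceq\eta$.
\end{quote}
Read $\eta$ from left to right, and match each $-1$ with the most recent unmatched $+1$, if there is one. Let $\mu=-\min_kS_k(\eta)$. The unmatched entries $-1$ are the $\mu$ steps at which $S$ reaches a new minimum. Hence there are $s+\mu$ unmatched entries $+1$, and $s+2\mu=M(\eta)$ unmatched entries in all. Since $t$ is not an integer, $M(\eta)<t$. The number $n$ of matched pairs therefore exceeds $(m-t)/2$.

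For a set $B$ of matched pairs, let $\eta^B\in\Omega$ be obtained by swapping the two entries of each pair in $B$. Then $q(\eta^B)$ is a polynomial of degree less than $n$ in the $n$ indicator variables of $B$. Each of its monomials omits a variable, so
\[
\sum_B(-1)^{|B|}q(\eta^B)=0 .
\]
Consequently $q(\eta^B)\ne0$ for some nonempty $B$.

Let $o_k$ be the number of matched pairs $(i,j)$ with $i\le k<j$. Among the first $k$ entries, completed pairs sum to zero and unmatched entries sum to at least $-\mu$. Thus $S_k(\eta)\ge o_k-\mu$, that is, $2o_k\le Y_k(\eta)+M(\eta)$. Swapping the pair $(i,j)$ lowers $Y_k$ by $4$ when $i\le k<j$ and leaves it unchanged otherwise. Hence
\[
Y_k(\eta)\ge Y_k(\eta^B)\ge Y_k(\eta)-4o_k\ge-Y_k(\eta)-2M(\eta)>-Y_k(\eta)-2t .
\]
This says that $\eta^B\preceq\eta$. Moreover $\eta^B$ has strictly smaller area than $\eta$. If $\eta^B\notin\mathcal C$, repeat the argument from $\eta^B$. The process ends in $\mathcal C$, and transitivity proves the claim.

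By the claim, an element of $\mathcal P$ that vanishes on $\mathcal C$ is zero. So the restriction map is bijective and $\dim\mathcal P=|\mathcal C|$. Given $\eps\in\mathcal C$, take the $q$ that equals $1$ at $\eps$ and $0$ on the rest of $\mathcal C$. Any other $\eta$ with $q(\eta)\ne0$ lies outside $\mathcal C$, and the point $\zeta$ given by the claim must be $\eps$.
\end{proof}

\noindent\textbf{Orders that depend on the labels}: For $v\in\R^m$ let $v^+=\max(0,v_1,\dots,v_m)$, $v^-=\min(0,v_1,\dots,v_m)$ and $I_v=[v^-,v^+]$. Put $\sg(z)=1$ for $z>0$ and $\sg(z)=-1$ otherwise. Define the walk and the score of $v$ by
\[
Y_v(\eps,c)=\sum_{i=1}^m\eps_i\sg(v_i-c),\qquad
H_v(\eps)=\frac12\int_{I_v}\Big(\big|Y_v(\eps,c)+t\big|+t+|s|\Big)\,dc .
\]

\begin{lemma}\label{lem:2}
Let $\mathcal V\subset\R^m$ be finite and nonempty, and let $H(\eps)=\max_{v\in\mathcal V}H_v(\eps)$. Call $\eps\in\Omega$ \emph{bad} if, for some $v\in\mathcal V$ with $H_v(\eps)=H(\eps)$, we have $Y_v(\eps,c)<-t$ on a subset of $I_v$ of positive measure. Then at most $|\mathcal C|$ labelings are bad.
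\end{lemma}

\begin{proof}
Let $\eps$ be bad, with $v$ as in the statement. Permute the coordinates so that $v_1\ge\dots\ge v_m$. In these coordinates $Y_v(\eta,c)=Y_{k(c)}(\eta)$ for all $\eta\in\Omega$, where $k(c)=|\{i:v_i>c\}|$, and $\eps$ belongs to $\mathcal C$. Apply Lemma~\ref{lem:1} and undo the permutation. We obtain $q_\eps\in\mathcal P$ with $q_\eps(\eps)=1$. By eq.~\ref{eq:order}, every $\eta\ne\eps$ with $q_\eps(\eta)\ne0$ satisfies
\[
|Y_v(\eps,c)+t|\le|Y_v(\eta,c)+t|\qquad\text{for all }c,
\]
with strict inequality wherever $Y_v(\eps,c)<-t$. For such $\eta$,
\[
H(\eta)\ge H_v(\eta)>H_v(\eps)=H(\eps).
\]
Order the bad labelings by the value of $H$, breaking ties arbitrarily. The matrix $(q_\eps(\eta))$ indexed by them is then triangular with unit diagonal. So the $q_\eps$ are linearly independent. They all lie in the same space $\mathcal P$, which has dimension $|\mathcal C|$.
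\end{proof}

\noindent\textbf{The effect of one activation}: Put $\alpha=t+(|s|-s)/2$ and $\beta=t+(|s|+s)/2$. These numbers are positive, with $\beta-\alpha=s$ and $\alpha+\beta=2t+|s|$. Define
\[
J_\eps(v)=\eps\cdot v+\alpha v^+-\beta v^- .
\]
The function $J_\eps$ is convex on $\R^m$, and
\begin{equation}\label{eq:J}
\eps\cdot v\le J_\eps(v)\le\eps\cdot v+(2t+|s|)\|v\|_\infty .
\end{equation}

\begin{lemma}\label{lem:3}
Let $\eps\in\Omega$ and $v\in\R^m$.
\begin{enumerate}
\item[(a)] $J_\eps(v)\le H_v(\eps)$, with equality if $Y_v(\eps,c)\ge-t$ for almost every $c\in I_v$.
\item[(b)] If $\psi:\R\to\R$ is $1$-Lipschitz with $\psi(0)=0$ and acts coordinatewise, then
\[
J_\eps(\psi(v))\le\max\big(H_v(\eps),H_{-v}(\eps)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be as in (b). Choose $a,b\in\{0,v_1,\dots,v_m\}$ with $\psi(v)^+=\psi(a)$ and $\psi(v)^-=\psi(b)$, so that
\[
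J_\eps(\psi(v))=\sum_i\eps_i\psi(v_i)+\alpha\psi(a)-\beta\psi(b).
\]
The coefficients on the right sum to $s+\alpha-\beta=0$. Since $\psi$ is absolutely continuous, every $z\in I_v$ satisfies
\[
\psi(z)=\frac{\psi(v^-)+\psi(v^+)}2+\frac12\int_{I_v}\psi'(c)\sg(z-c)\,dc .
\]
On substituting, the constant terms cancel and we get
\begin{equation}\label{eq:int}
J_\eps(\psi(v))=\frac12\int_{I_v}\psi'(c)\big(Y_v(\eps,c)+\kappa(c)\big)\,dc,
\qquad \kappa(c)=\alpha\sg(a-c)-\beta\sg(b-c).
\end{equation}

For (a), take $\psi(z)=z$, $a=v^+$ and $b=v^-$. Then $\kappa=2t+|s|$ in the interior of $I_v$, and the integrand is $(Y_v+t)+t+|s|$. Comparison with the definition of $H_v$ gives (a).

For (b), suppose first that $a\ge b$. Then $\kappa$ takes its values in $\{-s,\,2t+|s|,\,s\}$, so $|\kappa-t|\le t+|s|$. As $|\psi'|\le1$ almost everywhere, the integrand in eq.~\ref{eq:int} is at most $|Y_v+t|+t+|s|$. Hence $J_\eps(\psi(v))\le H_v(\eps)$. If $a<b$, apply the same argument to $-v$, the function $z\mapsto\psi(-z)$ and the points $-a>-b$. This gives $J_\eps(\psi(v))\le H_{-v}(\eps)$.
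\end{proof}

\noindent\textbf{The whole network}: We normalize each unit by its path norm, as done for ReLU networks by \citet{neyshabur} and \citet{barron}, and for other activations by \citet{nakhleh}.

\begin{lemma}\label{lem:4}
At most $|\mathcal C|$ labelings $\eps\in\Omega$ satisfy $G(\eps)>G_0(\eps)+R(2t+|s|)$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the set of these labelings, and assume that it is nonempty. For each $\eps\in\mathcal E$ choose a network of path norm at most $1$ whose output $f_\eps$ satisfies
\begin{equation}\label{eq:witness}
\sum_i\eps_i\big(f_\eps(\x^i)-f_\eps(0)\big)>G_0(\eps)+R(2t+|s|).
\end{equation}
Its path norm is positive, since $f_\eps$ is not constant. In each chosen network, and for each unit with $\pi_j>0$, define $v^j\in\R^m$ by
\[
v^j_i=\frac{z_j(\x^i)-z_j(0)}{\pi_j}.
\]
Units with $\pi_l=0$ are constant. So eq.~\ref{eq:net} gives
\begin{equation}\label{eq:convex}
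v^j=\lambda_0\ell+\sum_{1\le l<j}\lambda_l\,\psi_l(v^l),
\end{equation}
where $\lambda_0=\|\w_j\|_2/\pi_j$, $\lambda_l=\Lip(\sigma_{jl})\pi_l/\pi_j$, terms with coefficient zero are omitted, and
\[
\ell_i=\frac{\w_j\cdot\x^i}{\|\w_j\|_2},\qquad
\psi_l(z)=\frac{\sigma_{jl}\big(z_l(0)+\pi_lz\big)-\sigma_{jl}\big(z_l(0)\big)}{\Lip(\sigma_{jl})\,\pi_l}.
\]
The coefficients sum to $1$ by eq.~\ref{eq:path}. Each $\psi_l$ is $1$-Lipschitz and vanishes at $0$. By eq.~\ref{eq:J} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:leaf}
J_\eps(\pm\ell)\le G_0(\eps)+R(2t+|s|)\qquad\text{for all }\eps\in\Omega .
\end{equation}

Let $\mathcal V$ be the finite set of all the vectors $\pm v^j$ from all the chosen networks. By Lemma~\ref{lem:2}, it suffices to show that every $\eps\in\mathcal E$ is bad for $\mathcal V$.

Suppose that $\eps\in\mathcal E$ is not bad. Among all chosen networks, indices $j$ and signs $\tau=\pm1$ with $H_{\tau v^j}(\eps)=H(\eps)$, take one with $j$ smallest. Since $\eps$ is not bad, Lemma~\ref{lem:3}(a) gives $H(\eps)=J_\eps(\tau v^j)$. By eq.~\ref{eq:convex} and convexity,
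\[
H(\eps)\le\lambda_0J_\eps(\tau\ell)+\sum_{1\le l<j}\lambda_lJ_\eps\big(\tau\psi_l(v^l)\big).
\]
By Lemma~\ref{lem:3}(b) and the minimality of $j$, each $J_\eps(\tau\psi_l(v^l))$ in this sum is strictly less than $H(\eps)$. It follows that $\lambda_0>0$ and $H(\eps)\le J_\eps(\tau\ell)$. By eq.~\ref{eq:leaf},
\[
H(\eps)\le G_0(\eps)+R(2t+|s|).
\]
Now let $v^N$ be the vector of the output unit of $f_\eps$. By eq.~\ref{eq:J} and Lemma~\ref{lem:3}(a), together with $\pi_N\le1$ and $H(\eps)\ge0$,
\[
\sum_i\eps_i\big(f_\eps(\x^i)-f_\eps(0)\big)=\pi_N\,\eps\cdot v^N\le\pi_NH_{v^N}(\eps)\le H(\eps).
\]
The last two displays contradict eq.~\ref{eq:witness}.
\end{proof}

Let $\eps$ be uniform on $\Omega$, and put $Z=(G-G_0-R|s|)/(2R)$. Lemma~\ref{lem:4} says that $\mathbb P_\Omega[Z>t]\le\mathbb P_\Omega[M>t]$ for every non-integer $t>0$. Integrating over $t$ gives $\E_\Omega Z\le\E_\Omega M$. Thus, on every slice,
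\begin{equation}\label{eq:slice}
\E_\Omega G\le\E_\Omega G_0+R|s|+2R\,\E_\Omega M .
\end{equation}

\noindent\textbf{The Rademacher bound}: Let $\eps$ be uniform on $\{-1,1\}^m$. Since $M=S_m-2\min_kS_k$, symmetry gives $\E M=2\,\E\max_kS_k$. For integers $j\ge1$, the reflection principle gives
\[
\mathbb P[\max_kS_k\ge j]=\mathbb P[S_m\ge j]+\mathbb P[S_m>j]\le\mathbb P[|S_m|\ge j].
\]
Hence $\E M\le2\,\E|S_m|\le2\sqrt m$. Averaging eq.~\ref{eq:slice} over the slices,
\begin{equation}\label{eq:cube}
\E G\le\E G_0+5R\sqrt m .
\end{equation}
Finally $\E G_0\le(\sum_i\|\x^i\|_2^2)^{1/2}\le R\sqrt m$ and $\Rad(\F_V^0)\le V\,\E G/m$. This proves the second bound in eq.~\ref{eq:main}.

Up to eq.~\ref{eq:cube}, the Euclidean norm was used only through $|\w\cdot\x|\le\|\w\|_2\|\x\|_2$. So eq.~\ref{eq:cube} holds for any norm on the inputs, with the dual norm in eq.~\ref{eq:path}. For the norm $\|\cdot\|_\infty$, the variable $G_0$ is the maximum of $2d$ centered sub-Gaussian variables of variance proxy $mR^2$. Therefore $\E G_0\le R\sqrt{2m\log(2d)}$, which gives eq.~\ref{eq:linf}.

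\medskip\noindent\textbf{The VC bound}: Suppose that $\F_V$ shatters $\x^1,\dots,\x^m$ with levels $\theta_i$, where $m\ge2$ is even. Take the slice $s=0$. There $\sum_i\eps_if(0)=0$, so shattering gives $VG(\eps)\ge m+\sum_i\eps_i\theta_i$. Since $\E_\Omega\eps_i=0$, we get $m\le V\,\E_\Omega G$.

On this slice $\E_\Omega[\eps_i\eps_j]=-1/(m-1)$ for $i\ne j$. Therefore
\[
\E_\Omega G_0^2=\frac m{m-1}\sum_i\|\x^i\|_2^2-\frac1{m-1}\Big\|\sum_i\x^i\Big\|_2^2\le\frac{m^2R^2}{m-1}\le(m+2)R^2,
\]
and $\E_\Omega G_0\le R(\sqrt m+1)$. Also $M=-2\min_kS_k$. By reflection, exactly $\binom m{m/2+j}$ elements of $\Omega$ have $\min_kS_k\le-j$. Using the standard estimate $\binom m{m/2}\ge2^m/\sqrt{2m}$,
\[
\E_\Omega M=\frac{2\sum_{j\ge1}\binom m{m/2+j}}{\binom m{m/2}}=\frac{2^m}{\binom m{m/2}}-1\le\sqrt{2m}-1 .
\]
Now eq.~\ref{eq:slice} gives $m\le(1+2\sqrt2)RV\sqrt m$, so $m\le(9+4\sqrt2)R^2V^2\le15R^2V^2$. A shattered set of odd size remains shattered when one point is removed. Hence $\VC(\F_V)\le15R^2V^2+1$. \qed

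\subsection*{Proof of Theorem \ref{th:2}}

There are finitely many masks. Place the masked networks side by side, and add a unit that averages their outputs with the probabilities of the masks. This network computes the predictor. By eq.~\ref{eq:path}, its path norm is the expected path norm of a masked network.

Let $\tilde{\mathbf r}$ be the vector of row norms of $\W_1$ after masking its columns (Dropout) or its entries (Dropconnect). By Jensen's inequality, $\E\tilde{\mathbf r}\le\sqrt{p_0}\,\mathbf r$ coordinatewise. For $1\le k\le P$, either scheme replaces $|\W_{k+1}|$ in eq.~\ref{eq:layered} by a nonnegative random matrix with mean $p_k|\W_{k+1}|$. These factors are independent, so the expected path norm is at most $V\sqrt{p_0}\prod_{k=1}^Pp_k$. If this number is zero, the predictors are constant and shatter at most one point. Otherwise Theorem~\ref{th:1} gives the bound. \qed

\subsection*{Proof of Theorem \ref{th:3}}

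Take as units the coordinates of the vectors $\phi_r$ and $\W_r\sigma(\phi_{r-1})$, and the output. Let $\boldsymbol\pi^{(r)}$ be the vector of path norms of the coordinates of $\phi_r$. By eq.~\ref{eq:path},
\[
\|\boldsymbol\pi^{(0)}\|_2=\|\W_0\|_F,\qquad
\boldsymbol\pi^{(r)}=\big(\mathbf I+L_\sigma^2|\W_r'||\W_r|\big)\boldsymbol\pi^{(r-1)} .
\]
The output therefore has path norm $|\w|\cdot\boldsymbol\pi^{(T)}\le AA_0\prod_r(1+L_\sigma^2B_r)$, and Theorem~\ref{th:1} applies. \qed

\subsection*{Proof of Theorem \ref{th:4}}

We use two standard facts \citep[Theorem 3.3 and Lemma 5.7]{mohri}. First, for a class $\mathcal G$ of functions with values in $[0,1]$, with probability at least $1-\delta$, the mean of every $g\in\mathcal G$ exceeds its sample mean by at most $2\,\E\Rad(\mathcal G)+\sqrt{\log(1/\delta)/(2m)}$. Second, composing a class with a fixed $1$-Lipschitz function does not increase $\Rad$.

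Let $\chi(z)=\min(1,\max(0,1+\rho V-z))$, and let $\mathcal G$ consist of the functions $(\x,y)\mapsto\chi(yf(\x))$ with $f\in\F_V^0$. The signs $\eps_iy_i$ are independent and uniform, so the second fact and Theorem~\ref{th:1} give $\Rad(\mathcal G)\le6RV/\sqrt m$.

Each $f\in\F_V^0$ is $V$-Lipschitz. If $yf(\x+\Delta)\le0$ for some $\|\Delta\|_2\le\rho$, then $yf(\x)\le\rho V$ and so $\chi(yf(\x))=1$. The probability in the theorem is thus at most $\E\chi(yf(\x))$. The first fact and the inequality $\chi(z)\le\max(0,1+\rho V-z)$ complete the proof. \qed

\end{document}
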